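# The Price of Small Batches in Self-Supervised Learning: A Minimax View of Objectives, Memory and Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Many self-supervised learning (SSL) methods avoid large batches through unbiased objectives, auxiliary state or adaptive sampling. We determine how much these devices can save in the worst case. Consider a well-specified class of $2^D$ scores on $\ell$-bit views, and suppose the density ratio of positive to independent pairs exceeds $N$ with probability at most $\varepsilon/8$. A learner reads $B$ pairs per step and keeps $M$ bits between steps. Put $K=B+M/\ell$.

For small $\varepsilon$, $\ell\gtrsim D+\log(N/\varepsilon)$ and $K\lesssim\min\{N,\sqrt{ND/\varepsilon}\}$, finding an $\varepsilon$-sufficient encoder in the class requires $\Omega(ND/(\varepsilon K))$ reads in the worst case. This holds for every single-pass learner, and for every adaptive sampler that draws fresh views from at most $K\ell/\varepsilon$ data points. For stored pairs we prove an $\Omega(ND/(\varepsilon B))$ bound against every sampler and every memory budget, using views whose length is a large polynomial in the budgets. Both bounds also apply to fitting the conditional likelihood with an arbitrary architecture. Conversely, the InfoNCE minimizer finds an $\varepsilon$-sufficient encoder with $O(ND/(\varepsilon K))$ reads, provided the state has room for a table of the $2^D$ losses.

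## 1 Introduction

Contrastive methods such as SimCLR and CLIP are usually trained with very large batches (Chen et al., 2020; Radford et al., 2021). Much subsequent work tries to remove this cost, through unbiased losses (HaoChen et al., 2021), bootstrapped targets (Grill et al., 2020), queues (He et al., 2020), running estimates of partition functions (Yuan et al., 2022), or hard-negative sampling (Robinson et al., 2021).

Dai, Li and Schuurmans (2026) place these methods in a common framework. They show that the spectral decomposition of the pointwise mutual information (PMI) gives a sufficient representation, and interpret SSL methods as ways of fitting it. They then attribute the batch-size requirement to the bias of the mini-batch objective. In a well-specified model, unbiased objectives and ranking-based NCE (InfoNCE) are consistent with small batches (see also Ma and Collins, 2018). Consistency, however, does not say how much training is needed. Two questions remain:

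- *Can a better objective, auxiliary state or sampler make small batches as efficient as large ones?*
- *If not, what is the exchange rate between batch size, memory and the amount of training?*

Existing theory answers neither. Oko et al. (2025) and Lin and Mei (2025) introduce approximate sufficiency and bound it for InfoNCE minimizers. The bound of Lin and Mei has order $n^{-1/2}$ for $n$ pairs, with a constant polynomial in a two-sided bound on the density ratio. This and other generalization bounds (Li et al., 2026) concern particular losses. The logarithmic ceiling on estimates of mutual information (McAllester and Stratos, 2020) limits the estimation of a number, which does not by itself limit the quality of an encoder. The lower bounds of Alon et al. (2023) count labeled comparisons without restricting batches.

Closest in technique are the memory–sample tradeoffs for uniformity testing of Diakonikolas et al. (2019) and Li and Lyu (2025), and the batched single-pass bounds of Pensia et al. (2026). In those models the algorithm does not choose which data to read.

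**Contribution.** We answer both questions in the minimax sense for well-specified finite classes. Table 1 summarizes the results.

- With fresh views, memory is worth at most as much as a queue of the same size, up to a constant (Theorem 1). Under the conditions in Table 1, this holds for every objective and every sampler.
- With stored pairs and sufficiently long views, no sampler or state improves the order of the cost of in-batch comparisons (Theorem 2).
- InfoNCE attains the matching rate for sufficiency, with only a tail condition on the PMI (Theorem 3 and Corollary 4).

*Table 1: Reads needed for accuracy $\varepsilon$, where $K=B+M/\ell$. Rows 1, 2 and 4 assume $\ell\gtrsim D+\log(N/\varepsilon)$ and $K\lesssim\min\{N,\sqrt{ND/\varepsilon}\}$.*

| Learner | Further condition | Reads $T$ |
|---|---|---|
| Any, single pass | None | $\Omega(ND/(\varepsilon K))$ |
| Any sampler, fresh views | Dataset size $n\le K\ell/\varepsilon$ | $\Omega(ND/(\varepsilon K))$ |
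| Any sampler, stored pairs | $\ell=\mathrm{poly}(n,T,M,D,\log(N/\varepsilon))$ | $\Omega(ND/(\varepsilon B))$ |
| InfoNCE, single pass | State holds the loss table | $O(ND/(\varepsilon K))$ |

## 2 Sufficient Representation under a Budget

Logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants, respectively small and large. Throughout, $D\ge1$, $B\ge2$ and $M\ge1$ are integers, $N\ge4$, and $0<\varepsilon\le c$.

### 2.1 Approximate Sufficiency

We use the core-set model of Dai et al. (2026): a *positive pair* $(x,x')$ consists of two views that are i.i.d. given a latent datum $z$. As in that work, PMI refers to the ratio

$$r(x,x')=\frac{\mathbb P(x,x')}{\mathbb P(x)\mathbb P(x')}.$$

A *score* is a positive function $f(x,x')$. A *class* $\mathcal F$ is a finite set of scores, each with an encoder $\varphi_f$ such that $f$ depends on $x$ only through $\varphi_f(x)$. The head on top of the encoder is arbitrary.

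We use two measures of error. For an encoder,

$$\operatorname{gap}(\varphi)=\mathbb E_{\mathbb P(x)\mathbb P(x')}\Big[\operatorname{Var}\big(\sqrt{r(x,x')}\,\big|\,\varphi(x),x'\big)\Big]\in[0,1].$$

The gap vanishes exactly when $r(x,\cdot)$, and hence the spectral representation, is a function of $\varphi(x)$. It is at most the mean squared Hellinger distance between $\mathbb P(\cdot|x)$ and $\mathbb P(\cdot|\varphi(x))$, and therefore at most $I(x;x'\mid\varphi(x))$. Our lower bounds thus also hold for the KL-sufficiency of Oko et al. (2025) and Lin and Mei (2025).

For a score,

$$\Delta(f)=\mathbb E_{\mathbb P(x)}\,\mathrm{KL}\big(\mathbb P(\cdot|x)\,\|\,q_f(\cdot|x)\big),\qquad q_f(x'|x)\propto\mathbb P(x')f(x,x').$$

This is the excess conditional log-loss, the population target of global contrastive methods.

A distribution is *admissible* for a class with $|\mathcal F|\le2^D$ if

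$$r\in\mathcal F\qquad\text{and}\qquad\mathbb P_{(x,x')}\big(r(x,x')>N\big)\le\varepsilon/8,$$

where the probability is over a positive pair.

### 2.2 Learners

A dataset consists of $n$ i.i.d. latent data. At each of $T/B$ steps, the learner names $B$ indices, receives one positive pair for each, and overwrites its $M$-bit state. Thus $T$ counts the pairs read, with repetitions.

The indices are an arbitrary function of the state, the step number and a random tape. The update is an arbitrary function of these and of the batch. The output is a function of the final state and the tape. The learner knows $\mathcal F$ and has unlimited computation within a step. Weights, optimizer variables, teacher networks, queues and per-example statistics all count towards $M$.

We consider two forms of access.

- **Fresh views.** Every request for index $i$ draws a new pair from $z_i$, as with random augmentation.
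- **Stored pairs.** One pair is drawn per datum and returned on every request, as with a fixed paired corpus.

The two coincide for a *single-pass* learner, which has $n=T$ and reads the data in order. When views have $\ell$ bits, the *effective batch size* is $K=B+M/\ell$.

A learner solves the *encoder task* on a family of distributions if, for each member, it outputs $\hat f\in\mathcal F$ with $\mathbb E\operatorname{gap}(\varphi_{\hat f})\le\varepsilon$. Some restriction on the output is needed here, because the identity encoder is always sufficient. It solves the *score task* if, for each member, it outputs an arbitrary score with $\mathbb E\,\Delta(\hat f)\le\varepsilon$.

## 3 Batch Size, Memory and Sampling

### 3.1 Lower Bounds for Every Objective

**Theorem 1 (Fresh views).** *Let $\ell\ge C(D+\log(N/\varepsilon))$ and $K\le c\min\{N,\sqrt{ND/\varepsilon}\}$. There are a class of $2^D$ scores on $\ell$-bit views and a family of admissible distributions with the following property. If a fresh-view learner is single-pass or has $n\le K\ell/\varepsilon$, and it solves the encoder task or the score task on this family, then*

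$$T\ge c\,\frac{ND}{\varepsilon K}.$$

With stored pairs, a learner may take notes on a view and return to that same view later. This permits forms of mining that fresh views rule out, and it requires a different argument.

**Theorem 2 (Stored pairs).** *For all $n,T,M,B$, there are a class of $2^D$ scores on views of length $\mathrm{poly}(n,T,M,D,\log(N/\varepsilon))$ and a family of admissible distributions with the following property. If a stored-pair learner with these budgets solves the encoder task or the score task on this family, then*

$$T\ge c\,\frac{ND}{\varepsilon B}.$$

### 3.2 Optimality of Ranking-based NCE

Split $n$ i.i.d. positive pairs into groups of size $G\ge2$, where $G$ divides $n$. The InfoNCE loss (van den Oord et al., 2018) is

$$L(f)=\sum_{\text{groups }\mathcal G}\ \sum_{i\in\mathcal G}\log\frac{\sum_{j\in\mathcal G}f(x_i,x'_j)}{f(x_i,x'_i)}.$$

**Theorem 3.** *For every finite class $\mathcal F$ and every distribution with a density ratio $r$, a minimizer $\hat f$ of $L$ over $\mathcal F$ satisfies*

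$$\mathbb E\operatorname{gap}(\varphi_{\hat f})\le4\,\mathbb P(r>N)+64\Big(1+\frac NG\Big)\Big(\frac{\log|\mathcal F|}{n}+\frac12\min_{f\in\mathcal F}\Delta(f)\Big).$$

The scores need not be bounded or normalized. Using the state to collect several batches into one group gives the matching learner.

**Corollary 4 (Minimax rate).** *Assume the conditions on $\ell$ and $K$ in Theorem 1, and $M\ge C2^D\log(ND/\varepsilon)$. For every class with $|\mathcal F|\le2^D$, a single-pass learner solves the encoder task on all admissible distributions with $T\le CND/(\varepsilon K)$. Among the learners covered by Theorem 1, the minimax number of reads for the encoder task is therefore*

$$T^\star\asymp\frac D\varepsilon\cdot\frac{N}{B+M/\ell}.$$

Theorem 3 and Corollary 4 are proved in Appendix A.5 and A.6.

## 4 A Hard Family: Lines through an Image

The difficulty comes from an ambiguity. Two views can agree on a feature because it belongs to their datum, or because it belongs to a background shared by all data. A sufficient encoder needs the first kind of feature and can discard the second. In the family below, the two kinds can be told apart only by seeing the same location in two different data.

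### 4.1 Construction

Let $\rho=C_0\varepsilon\le1/2$, where the absolute constant $C_0\ge1$ is fixed in Section 4.2. Let $b$ be a positive multiple of $2D$. By Bertrand's postulate, choose a prime $U$ with

$$\frac{Nb}{4\rho}\le U\le\frac{Nb}{2\rho}.\tag{1}$$

Consider the grid $[b]\times\mathbb F_U$, which has $b$ columns of $U$ cells each. Divide the columns into $D$ equal blocks, and each block into two halves labeled $0$ and $1$. For $\theta\in\{0,1\}^D$, the columns in half $\theta_a$ of block $a$ are *varying*. The other columns are *background*. Fix a table $V$ of signs on the grid.

A *path* is a map $w:[b]\to\mathbb F_U$, identified with its graph. We use one of two path families: the *lines* $w(j)=\alpha j+\beta$, or *all* paths. The distribution $\mathbb P_{\theta,V}$ is defined as follows.

- **Datum.** A datum has a table $\xi$ of signs. It equals $V$ on background columns and has independent uniform entries on varying columns. Independently, with probability $\rho$ the datum has a *pin*, which is a uniformly random cell.
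- **View.** Draw a uniform path $w$ from the family, conditioned to pass through the pin if there is one. Let $\sigma_j$ be $\xi(j,w(j))$, flipped independently with probability $1/4$. The view is $x=(w,\sigma)$.

Let $\varphi_\theta(x)$ consist of $w$ and the signs in the varying columns.

**Lemma 5.** *Let $k$ be the number of cells common to $w$ and $w'$. For every $V$, the PMI of $\mathbb P_{\theta,V}$ is*

$$r_\theta(x,x')=\Big(1-\rho+\frac{\rho Uk}{b}\Big)\prod_{j\text{ varying}:\ w(j)=w'(j)}\Big(1+\frac{\sigma_j\sigma'_j}{4}\Big).\tag{2}$$

*The distribution is admissible for $\mathcal F=\{r_\theta\}$ with encoders $\varphi_\theta$. For a positive pair, $\mathbb P(k=1)\ge\rho/2$, and given $k=1$ the column of the common cell is uniform.*

*Proof.* A uniform path visits any given cell with probability $1/U$. Averaging over the pin shows that $w$ is uniform, and that $(w,w')$ has density $1-\rho+\rho kU^2/(bU)$ relative to two independent uniform paths. Given the paths, $\sigma_j$ and $\sigma'_j$ are independent unless they read the same varying cell. In that case they are uniform with correlation $1/4$. This proves (2).

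In either family, the number of path pairs that meet only in column $j$ does not depend on $j$, so that column is uniform. Two pinned paths meet in a second cell with probability at most $b/U$. Two unpinned paths meet twice with probability at most $(b/U)^2$. Since $b/U\le\rho$, we get $\mathbb P(k=1)\ge\rho/2$ and $\mathbb P(k\ge2)\le2\rho^2$. The latter is at most $\varepsilon/8$ when $\varepsilon\le1/(16C_0^2)$. Finally, $k\le1$ implies $r_\theta\le\frac54(1+N/2)\le N$. ∎

### 4.2 From Representation Learning to Identification

From now on, $\theta$ and $V$ are independent and uniform. Averaged over $V$, one positive pair has a law $\bar{\mathbb P}$ that does not depend on $\theta$: it is the law obtained when all columns are varying. For an estimate $\hat\theta$, write

$$\mathrm{err}=\frac1D\sum_{a=1}^D\Pr(\hat\theta_a\ne\theta_a).$$

The following three propositions are proved in Appendix A.2–A.4.

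**Proposition 6 (Decoding).** *There is an absolute constant $c_1>0$ such that the following holds for both path families. From the final state and the tape, extended by independent randomness, one can compute an estimate $\hat\theta$ with*

$$\mathbb E\operatorname{gap}(\varphi_{\hat f})\ge\frac{\rho\,\mathrm{err}}{256}\quad\text{(encoder task)},\qquad\mathbb E\,\Delta(\hat f)\ge c_1\Big(\frac{\rho\,\mathrm{err}}4-\frac{2M}U\Big)\quad\text{(score task)}.$$

**Proposition 7 (Fresh views).** *With lines as paths, every fresh-view learner satisfies*

$$I(\theta;\text{final state},\text{tape})\le\frac{2T(Bb+M+\rho n)}U+\frac{\rho^2n^2}{bU}.$$

*For a single-pass learner, the terms containing $n$ can be omitted.*

**Proposition 8 (Stored pairs).** *With all paths allowed and $b\ge1600\,n^4DTM$, every estimate computed by a stored-pair learner satisfies*

$$\mathrm{err}\ge0.49-\frac{3TBb}{DU}.$$

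*Proof of Theorems 1 and 2.* Fix $C_0>\max\{1024,32/c_1\}$. By Proposition 6, if

$$\mathrm{err}\ge1/4\quad\text{and}\quad M/U\le\rho/64,\tag{3}$$

then the learner's error, averaged over $(\theta,V)$, exceeds $\varepsilon$. It then fails on some $\mathbb P_{\theta,V}$. We verify (3) whenever $T$ is below the claimed bound.

For Theorem 1, use lines and let $b$ be the largest multiple of $2D$ not exceeding $\ell/2$. The condition on $\ell$ gives $b\ge\ell/4$, and a view fits in $b+2\lceil\log_2U\rceil\le\ell$ bits. We have $Bb+M\le K\ell$, and $\rho n\le C_0K\ell$ unless the learner is single-pass. By (1), the bound in Proposition 7 is at most

$$\frac{32\rho}{N}\Big((1+C_0)TK+C_0^2K^2\Big).$$

This is at most $D/8$ when $TK$ and $K^2$ are below $cND/\varepsilon$. The bits of $\theta$ are independent, so Fano's and Pinsker's inequalities give

$$2\sum_a\Big(\tfrac12-\Pr(\hat\theta_a\ne\theta_a)\Big)^2\le\sum_aI(\theta_a;\hat\theta_a)\le D/8.$$

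Hence $\mathrm{err}\ge1/4$. Also $M/U\le16\rho K/N\le\rho/64$, since $K\le cN$.

For Theorem 2, use all paths and $b=1600\,n^4DTM$. A view has $b(1+\lceil\log_2U\rceil)$ bits. Proposition 8 gives $\mathrm{err}\ge0.49-12\rho TB/(ND)$, which is at least $1/4$ when $TB\le cND/\varepsilon$. Finally, $M/U\le\rho M/b\le\rho/64$. ∎

## 5 Discussion

### 5.1 Learning Objectives and Batch Size

- **Unbiased objectives.** The hard family is well specified, and the partition function of the true score is identically one. Removing mini-batch bias therefore does not remove the factor $N/K$. The lower bounds never refer to a loss, so they also cover non-contrastive and denoising learners that solve either task.
- **Auxiliary state.** In Theorem 1, momentum encoders, covariance estimates and learned normalizers contribute only through $M/\ell$. Corollary 4 obtains the same gain by storing raw pairs.
- **Number of updates.** In the range of Corollary 4 with $M\le B\ell$, the optimal number of steps is of order $ND/(\varepsilon B^2)$. A larger batch reduces both the number of steps and the total number of reads, because a batch contains order $B^2$ comparisons.

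### 5.2 Scope of the Results

**Remark (Worst case).** The lower bounds do not say that every data distribution needs large batches. They concern sufficiency and likelihood, and a particular downstream task may need much less. Theorem 1 also gives no information once the state reaches order $N\ell$ bits, which a large model may have.

**Remark (Cost of minimization).** The $2^D$ term in Corollary 4 pays for exhaustive minimization over an arbitrary class. We make no claim about gradient descent. The matching upper bound is for the encoder task only.

**Remark (Open regimes).** We do not know how far the condition $n\le K\ell/\varepsilon$ can be relaxed for adaptive samplers. In Theorem 2 the state is much smaller than one view. The exchange rate for larger states, with stored pairs and adaptive sampling, remains open.

## 6 Conclusion

For well-specified finite classes, in the regime of Corollary 4, learning a sufficient representation obeys one worst-case law:

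> *The number of reads times the effective batch size must reach order $ND/\varepsilon$, and InfoNCE attains this order.*

Bias determines whether a small-batch objective has the right minimizer. The cost of finding that minimizer also depends on how many comparisons between different data the learner can make. In the regimes above, no choice of objective or sampler avoids that cost.

## Appendix A: Proofs

We write $d^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$ for the squared Hellinger distance. It satisfies $d^2(\mu,\nu)\le\mathrm{KL}(\mu\|\nu)$.

### A.1 Reading a Few Hidden Bits

The next lemma is a form of Shearer's inequality. Diakonikolas et al. (2019) use the same principle: a short state knows little about a randomly selected hidden bit.

**Lemma 9.** *Let $\nu$ be a law on bit vectors. Let $A$ be a random set of coordinates containing each coordinate with probability at most $q$. Then $\mathbb E_A\,\mathrm{KL}(\nu_A\|\mathrm{unif})\le q\,\mathrm{KL}(\nu\|\mathrm{unif})$.*

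*Proof.* Let $\Xi\sim\nu$ and $\delta_h=\log2-H(\Xi_h\mid\Xi_{<h})\ge0$. Then $\mathrm{KL}(\nu\|\mathrm{unif})=\sum_h\delta_h$. Conditioning reduces entropy, so $\mathrm{KL}(\nu_A\|\mathrm{unif})\le\sum_{h\in A}\delta_h$. Average over $A$. ∎

### A.2 Decoding (Proposition 6)

**Encoders.** If $\hat f=r_{\theta'}$, set $\hat\theta=\theta'$. Let $j$ be a varying column that $\varphi_{\theta'}$ drops. Consider the event that $w$ and $w'$ meet only in column $j$, which is determined by $(\varphi_{\theta'}(x),x')$.

Under $\mathbb P(x)\mathbb P(x')$, the sign $\sigma_j$ is uniform and independent of all other coordinates of $(x,x')$. Condition on those coordinates, which can only reduce the expected conditional variance. On our event, $\sqrt r$ is then proportional to $\sqrt{1\pm1/4}$. Its variance is its second moment times

$$\tfrac12\big(1-\sqrt{15/16}\big)\ge1/64.$$

Integrating $r$ over the event gives its probability for a positive pair, which is at least $\rho/(2b)$ by Lemma 5. These events are disjoint for different $j$, and each wrong bit of $\theta'$ drops $b/(2D)$ varying columns. Each wrong bit therefore contributes at least $\rho/(256D)$ to the gap.

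**A test from a score.** For a pair with $k=1$, let $x^*$ be $x'$ with the sign at the common cell flipped. Put $\gamma=\log(5/3)$. By (2), $|\log(r(x,x')/r(x,x^*))|$ equals $\gamma$ if the common column is varying and $0$ otherwise. Given a score $f$, guess "varying" exactly when

$$\big|\log\big(f(x,x')/f(x,x^*)\big)\big|>\gamma/2.$$

Let $\mathcal E$ be the set of pairs with $k=1$ on which the guess is wrong. This set is invariant under the flip.

Define $u(x,x')=\sqrt{q_f(x'|x)/\mathbb P(x'|x)}$. The normalizer of $q_f$ cancels in ratios with the same $x$, so on $\mathcal E$ we have $|\log u(x,x')-\log u(x,x^*)|\ge\gamma/4$. Hence $(1-u(x,x'))^2+(1-u(x,x^*))^2$ is at least an absolute constant there. The flip changes the probability of a pair by a factor of at most $3$, because of the sign noise. Therefore

$$\Delta(f)\ge\mathbb E_{\mathbb P(x,x')}(1-u)^2\ge c_1\,\mathbb P_{\theta,V}(\mathcal E).\tag{4}$$

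**Change of measure.** Let $S$ be the final state, take $f=\hat f$, and draw a new test pair from $\mathbb P_{\theta,V}$. This pair has marginal law $\bar{\mathbb P}$ and is independent of $(\theta,\text{tape})$. It reads each entry of $V$ with probability at most $2/U$. Lemma 9 and data processing give

$$J:=I(\text{test pair};\theta,S,\text{tape})\le\frac2U\,I(V;S\mid\theta,\text{tape})\le\frac{2M}U.$$

Let $p$ be the probability of $\mathcal E$ for this test pair. Let $\bar p$ be its probability for an independent pair drawn from $\bar{\mathbb P}$. The Donsker–Varadhan inequality, applied to $-\mathbf 1_{\mathcal E}$, gives

$$-p\le J+\log\big(1-(1-e^{-1})\bar p\big),\qquad\text{so}\qquad p\ge\bar p/2-2M/U.$$

**Conclusion.** For each block $a$, draw a pair from $\bar{\mathbb P}$ conditioned on having a single common cell, lying in block $a$. The guess for that column determines a guess $\hat\theta_a$, and one is wrong exactly when the other is. By Lemma 5, $\bar p=\bar{\mathbb P}(k=1)\,\mathrm{err}\ge\rho\,\mathrm{err}/2$. Substituting into (4) proves the claim. ∎

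### A.3 Adaptive Sampling with Fresh Views (Proposition 7)

**Preparation.** Condition on the tape and on all pins. These are independent of $\theta$ and of the tables. Let $n_0$ be the number of pinned data, so that $\mathbb E n_0=\rho n$.

Given $\theta$, all table entries are copies of the coordinates of a uniform bit vector $\Xi$. It has one coordinate for each background cell, and one for each pair of a datum and a varying cell. Let $\zeta$ list the $n_0$ entries $\xi_i(\mathrm{pin}_i)$, and augment the state after step $t$ to $\tilde S_t=(\zeta,S_t)$.

At a given step, a *slot* is a pair $(i,h)$ such that a line drawn for datum $i$ visits cell $h$, and $h$ is not the pin of $i$. The batch is generated from the lines, $\zeta$, the slot values $\xi_i(h)$ and independent noise.

**Reference process.** Let $\mathbb Q$ run the same learner, but with $\zeta$ uniform and with new independent uniform slot values at every step. This process does not depend on $\theta$. Let $\mathcal D_t$ be the KL divergence from the true law of $\tilde S_t$ given $\theta$ to its law under $\mathbb Q$. The mutual information in the proposition is at most the average of $\mathcal D_{T/B}$ over $\theta$, the tape and the pins.

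Initially, $\mathcal D_0$ is at most the number of pairs of coinciding pins. Its mean is at most $\rho^2n^2/(bU)$.

**One step.** Given $\tilde S_{t-1}$, the requested indices are fixed, and the $2B$ lines are independent of one another and of $\Xi$. Let $A$ be the set of coordinates of $\Xi$ that the slots read. Let $\nu$ be the conditional law of $\Xi$ given $\tilde S_{t-1}$.

By the chain rule and data processing, the increase in $\mathcal D_t$ is at most the conditional divergence of the slot values from uniform. The slot values are copies of $\Xi_A$, so

$$\mathcal D_t-\mathcal D_{t-1}\le\mathbb E\big[\#\text{slots}-|A|\big]\log2+\mathbb E\,\mathrm{KL}(\nu_A\|\mathrm{unif}).\tag{5}$$

A line visits any cell other than its own pin with probability at most $1/U$. Two slots read the same coordinate only if lines from different data meet at a cell that is the pin of neither. There are $bU$ cells, so the first term of (5) is at most

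$$\binom{2B}2\frac{bU}{U^2}\le\frac{2B^2b}U.$$

Every coordinate belongs to $A$ with probability at most $2B/U$, whichever indices were requested. By Lemma 9, the second term is at most

$$\frac{2B}U\,I(\Xi;\tilde S_{t-1})\le\frac{2B(M+n_0)}U.$$

Summing over the $T/B$ steps and averaging proves the general bound.

**Single pass.** Do not condition on the pins, omit $\zeta$, and count every visited pair $(i,h)$ as a slot. Then $\mathcal D_0=0$. The lines of a new batch are independent of $(\Xi,S_{t-1})$, each line is uniform, and lines from different data are independent. Both estimates above hold with $n_0=0$. ∎

### A.4 Adaptive Sampling with Stored Pairs (Proposition 8)

The idea is that a short transcript can barely detect a common cell of two pairs until they are read in the same batch.

**Removing the pins.** Generate the $2n$ paths uniformly, and then overwrite the pinned columns. Consider the variant in which each pinned datum uses a separate uniform bit at its pin, in place of its table entry.

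The variant and the true experiment can be coupled to agree unless a pin coincides with another pin or lies on one of the original $2n$ paths. This has probability at most $3n^2/U\le0.01$. In the variant, the pins, their bits and their noise are independent of everything else. They can be placed on the tape, and the learner can insert them itself. At a cost of $0.01$ in the error probability, we may thus assume that there are no pins. Fix the tape, a block $a$ and the other bits of $\theta$.

**Interpolation.** Give each of the $bU/D$ cells $h$ of block $a$ an independent type $\kappa_h\sim\mathrm{Bernoulli}(t)$. Make the cell varying or background as it would be under $\theta_a=\kappa_h$. Let $F(t)=\Pr(\hat\theta_a=1)$. The error probability for a uniform $\theta_a$ is $\frac12(1-F(1)+F(0))$. For $0<t<1$,

$$F'(t)=\sum_h\mathbb E[\hat\theta_as_h],\qquad s_h=\frac{\kappa_h-t}{t(1-t)}.$$

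Here $\mathbb Es_h=0$, $\mathbb E|s_h|=2$ and $\mathbb Es_h^2=1/(t(1-t))$.

Let $m_h$ count the unordered pairs of paths, from different data, that both visit $h$. Given paths with $m_h=0$, the observations are independent of $\kappa_h$, so this event contributes zero. Moreover, $m_h-\mathbf 1\{m_h\ge1\}$ is at most three times the number of triples of paths through $h$. Its mean is therefore at most $4n^3/U^3$. Since paths are independent of types,

$$F'(t)\le\frac1{U^2}\sum_{\{w,w'\}}\sum_h\mathbb E[\hat\theta_as_h\mid h\in w\cap w']+\frac{bU}D\cdot\frac{8n^3}{U^3}.\tag{6}$$

The outer sum runs over the at most $2n^2$ pairs of views from different data.

**Stopped transcript.** Fix such a pair of views, from data $i\ne j$. Let $\Pi$ be the list of states before the first step that requests both $i$ and $j$, or the whole list if there is no such step. Let $\iota$ indicate that such a step exists. Then $H(\Pi)\le TM$, and

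$$\hat\theta_as_h\le g_h:=(1-\iota)\hat\theta_as_h+\iota|s_h|.$$

The variable $g_h$ is a function of $(\kappa_h,\Pi)$, and $|g_h|\le|s_h|$.

**Cut and paste.** We use the argument of Bar-Yossef et al. (2004). Let $W$ collect all types, all tables and all stored pairs other than $i$ and $j$. The paths $w,w'$ are independent of $W$, and pairs $i$ and $j$ are independent given $W$. Every step recorded in $\Pi$ reads at most one of these two pairs. Given $W$, the indicator of $\{\Pi=\pi\}$ is therefore a function of pair $i$ times a function of pair $j$.

Let $\mu$ be the law of $(W,\Pi)$. Let $\mu_h$, $\mu'_h$ and $\mu''_h$ be its laws given $h\in w$, given $h\in w'$, and given both. The factorization implies $\mu''_h\,\mu=\mu_h\,\mu'_h$ pointwise. Hence

$$d^2(\mu''_h,\mu)=d^2(\mu_h,\mu'_h)\le2\,\mathrm{KL}(\mu_h\|\mu)+2\,\mathrm{KL}(\mu'_h\|\mu).$$

Summing $\mathrm{KL}(\mu_h\|\mu)$ over the cells of a column $e$ gives $U\,I(w(e);\Pi\mid W)$. The coordinates of $w$ are independent, so $\sum_eI(w(e);\Pi\mid W)\le H(\Pi)$. The same holds for $w'$, and thus

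$$\sum_hd^2(\mu''_h,\mu)\le4UTM.$$

Let $\eta_h$ be the Hellinger distance between the law of $(\kappa_h,\Pi)$ under $\mu''_h$ and the product of its two marginals under $\mu$. Independence of the types gives $\sum_hI(\kappa_h;\Pi)\le TM$. By the triangle inequality,

$$\sum_h\eta_h^2\le8UTM+2TM\le10UTM.$$

The average of $\eta_h$ over the block is therefore at most $\sqrt{10DTM/b}$.

Under the product law, $g_h$ has mean $2\Pr(\iota=1)$. Under both laws its second moment is at most $1/(t(1-t))$. By Cauchy–Schwarz,

$$\mathbb E[\hat\theta_as_h\mid h\in w\cap w']\le2\Pr(\iota=1)+\frac{2\eta_h}{\sqrt{t(1-t)}}.$$

**Conclusion.** In any run, at most $4\binom B2T/B\le2TB$ pairs of views have $\iota=1$. Substituting into (6) gives

$$F'(t)\le\frac b{DU}\Big(4TB+\frac{4n^2\sqrt{10DTM/b}}{\sqrt{t(1-t)}}+\frac{8n^3}U\Big).$$

We have $\int_0^1dt/\sqrt{t(1-t)}=\pi$ and $U\ge b\ge1600\,n^4DTM$. Each of the last two terms in parentheses thus integrates to at most $1$. Hence $F(1)-F(0)\le5TBb/(DU)$. Averaging over the fixed variables and restoring the pins proves the proposition. ∎

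### A.5 Sufficiency of Ranking-based NCE (Theorem 3)

Put $\tau=\mathbb P(r>N)$ and

$$\Gamma(f)=\frac{(\operatorname{gap}(\varphi_f)-4\tau)_+}{64(1+N/G)}.$$

We show that every $f\in\mathcal F$ satisfies

$$\mathbb E\exp\big(-\tfrac12(L(f)-L(r))\big)\le e^{-n\Gamma(f)}.\tag{7}$$

The theorem then follows by the standard exponential-moment argument for likelihood estimators (Zhang, 2006). Groups are independent, so it suffices to prove (7) for $n=G$.

**Conditioning on the candidates.** Fix $x'_1,\dots,x'_G$. Let $\mathbf r_x$ and $\mathbf f_x$ be the vectors with entries $\sqrt{r(x,x'_j)}$ and $\sqrt{f(x,x'_j)}$. The anchors $x_i$ are conditionally independent, with densities $r(\cdot,x'_i)$ relative to $\mathbb P(x)$. The conditional expectation in (7) thus equals $\prod_ia_i$, where

$$a_i=\mathbb E_{\mathbb P(x)}\Big[\mathbf r_{x,i}\,\mathbf f_{x,i}\,\frac{\|\mathbf r_x\|}{\|\mathbf f_x\|}\Big].$$

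Let $\omega_x$ be the angle between $\mathbf r_x$ and $\mathbf f_x$. Since $\mathbb E_x\|\mathbf r_x\|^2=G$,

$$\sum_i(1-a_i)=\mathbb E_x\big[\|\mathbf r_x\|^2(1-\cos\omega_x)\big]\ge\tfrac12\,\mathbb E_x\operatorname{dist}^2(\mathbf r_x,\operatorname{span}\mathbf f_x).$$

**Removing the score.** Let $\tilde x$ be a conditionally independent copy of $x$ given $\varphi_f(x)$, so that $\mathbf f_{\tilde x}=\mathbf f_x$. Define

$$v_j=\Big(\sqrt{r(x,x'_j)},\sqrt{r(\tilde x,x'_j)}\Big)^{\!\top},\qquad A=\sum_jv_jv_j^\top,\qquad R=\tfrac12\,\mathbb E_{x,\tilde x}\,\lambda_{\min}(A).$$

The matrix $A$ is the Gram matrix of $\mathbf r_x$ and $\mathbf r_{\tilde x}$. By the Eckart–Young theorem, their squared distances to any common line through the origin sum to at least $\lambda_{\min}(A)$. Using $a\le e^{a-1}$, we obtain

$$\prod_ia_i\le e^{-R/2}.\tag{8}$$

**Concentration.** Let $R_j$ be defined like $R$, with candidate $j$ omitted. Then $0\le R-R_j\le\frac12\mathbb E_{x,\tilde x}\|v_j\|^2=1$. If $A$ is invertible,

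$$A-v_jv_j^\top\succeq(1-v_j^\top A^{-1}v_j)A,\qquad\sum_jv_j^\top A^{-1}v_j=2.$$

If $A$ is singular, removing a candidate leaves $\lambda_{\min}$ at zero. Hence $\sum_j(R-R_j)\le2R$.

We use the modified log-Sobolev inequality (Boucheron et al., 2013, Theorem 6.6). For a function $R$ of independent variables, and functions $R_j$ not depending on the $j$-th variable, it states that

$$\operatorname{Ent}(e^{-tR})\le\sum_j\mathbb E\big[e^{-tR}\,\phi(t(R-R_j))\big],\qquad\phi(u)=e^u-u-1.$$

Here $\operatorname{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$. Since $\phi(u)\le u^2$ on $[0,1]$, the right side is at most $2t^2\,\mathbb E[Re^{-tR}]$ for $0<t\le1$.

With $\psi(t)=-\log\mathbb Ee^{-tR}$, this reads $\psi\le(t+2t^2)\psi'$. So $\psi(t)(1+2t)/t$ is nondecreasing, and its limit at $0$ is $\mathbb ER$. Taking $t=1/2$ gives

$$\mathbb Ee^{-R/2}\le e^{-\mathbb ER/4}.\tag{9}$$

**The mean.** For fixed $x,\tilde x$, the matrix $\Sigma=\mathbb E[v_1v_1^\top]$ has unit diagonal and an off-diagonal entry $\beta\in[0,1]$. The definition of the gap gives $\mathbb E_{x,\tilde x}(1-\beta)=\operatorname{gap}(\varphi_f)$.

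Let $\bar v_j=v_j$ if both entries are at most $\sqrt N$, and $\bar v_j=0$ otherwise. Define $\bar A$ and $\bar\Sigma$ accordingly. All entries of $\bar\Sigma$ lie between $0$ and those of $\Sigma$, so

$$\det\bar\Sigma\ge1-\beta^2-\operatorname{tr}(\Sigma-\bar\Sigma).$$

For $y,\tilde y\ge0$ we have $(y+\tilde y)\mathbf 1\{\max(y,\tilde y)>N\}\le2y\mathbf 1\{y>N\}+2\tilde y\mathbf 1\{\tilde y>N\}$. The trace therefore has mean at most $4\tau$, and

$$\mathbb E_{x,\tilde x}\det\bar\Sigma\ge(\operatorname{gap}(\varphi_f)-4\tau)_+.$$

Next, $\lambda_{\min}(A)\ge\det\bar A/\operatorname{tr}\bar A$, with $0/0=0$. By Cauchy–Binet, $\det\bar A=\sum_{i<j}\det(\bar v_i,\bar v_j)^2$, and each summand has mean $2\det\bar\Sigma$. Also

$$\operatorname{tr}\bar A\le4N+\sum_{k\ne i,j}\|v_k\|^2.$$

The right side is independent of $(v_i,v_j)$ and has mean at most $4N+2G$. Jensen's inequality yields

$$\mathbb ER\ge\frac{G(G-1)}{2(4N+2G)}\,(\operatorname{gap}(\varphi_f)-4\tau)_+\ge4G\,\Gamma(f).$$

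Together with (8) and (9), this proves (7).

**Conclusion.** Summing (7) over $\mathcal F$ shows that every data-dependent $\hat f\in\mathcal F$ satisfies

$$\mathbb E\exp\big(n\Gamma(\hat f)-\tfrac12(L(\hat f)-L(r))\big)\le|\mathcal F|.\tag{10}$$

For the minimizer, Jensen's inequality gives

$$n\,\mathbb E\Gamma(\hat f)\le\log|\mathcal F|+\tfrac12\min_{f\in\mathcal F}\mathbb E[L(f)-L(r)].$$

It remains to show $\mathbb E[L(f)-L(r)]\le n\Delta(f)$. Given $x$, place one candidate at a uniform position among $G-1$ independent draws from the marginal. Draw this candidate either from $\mathbb P(\cdot|x)$ or from $q_f(\cdot|x)$. The KL divergence between the two joint laws, including the position, is $\Delta(f)$. By the chain rule it dominates the mean divergence between the two posteriors of the position. That mean divergence is the expected excess loss of one anchor. ∎

### A.6 A Finite-State Implementation (Corollary 4)

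Take $G=B\max\{1,\lfloor M/(4\ell B)\rfloor\}$, so that $K/9\le G\le K\le N$. If $G>B$, a group occupies $2\ell G\le M/2$ bits and can be collected over several steps. Let $n=T$ be the smallest multiple of $G$ above $C'ND/(\varepsilon K)$, for a large absolute constant $C'$. Since $K^2\le ND/\varepsilon$, this rounding changes only the constant.

For each $f$, accumulate the group losses, rounding each up to a multiple of $1/T$ and capping the total at $T^3$. The table takes $O(2^D\log T)$ bits and fits in the other half of the state. Output a score $\hat f$ with the smallest entry.

Losses are nonnegative, and $\mathbb EL(r)\le T\log G$, because each term is the conditional entropy of a position among $G$. By Markov's inequality, $L(r)+1<T^3$ with probability at least $1-1/T$. Call this event $\mathcal H$. On $\mathcal H$ the entry of $r\in\mathcal F$ is not capped, so $L(\hat f)\le L(r)+1$. By (10),

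$$\mathbb E\exp\big(T\,\Gamma(\hat f)\mathbf 1_{\mathcal H}\big)\le e^{1/2}|\mathcal F|+1\le e^{D+2}.$$

Jensen's inequality and $\operatorname{gap}\le1$ now give

$$\mathbb E\operatorname{gap}(\varphi_{\hat f})\le\frac\varepsilon2+\frac1T+\frac{128\,N(D+2)}{GT}\le\varepsilon$$

for large $C'$. The matching lower bound is Theorem 1. ∎
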